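\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{The Exact Price of Anarchy of Human-in-the-loop Learning in Linear Dynamic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms learn road conditions from the users they route, and the same users leave congestion behind. For this dynamic congestion game, Li and Duan gave a lower bound on the price of anarchy (PoA) of myopic routing that approaches $2$. Related single-user models give $1/(1-\rho)$, where $\rho$ is the discount factor. We determine the PoA exactly, assuming linear latency dynamics and no traffic before the first slot. For parallel networks with any number of paths, we give a formula for every $\rho$, every high-hazard coefficient $\alpha_H\ge1$ and every exogenous arrival process with positive lower and upper bounds. The PoA is finite if and only if $\rho\alpha_H<1$. In that case, for constant arrivals and $\rho\ge\frac12$, it equals $\frac{1}{(1-\rho)(1-\rho\alpha_H)}$ for both divisible and atomic traffic. For constant divisible arrivals we obtain three further results. First, when the safe latency and the number $M\ge2$ of stochastic paths are fixed, we find the PoA up to absolute constants. Second, when users know the slot index and the system parameters, no informational mechanism has a smaller worst-case ratio over parallel networks than full disclosure. Third, we give an exact formula for general multi-commodity networks, which agrees with the parallel one for $\rho\ge\frac23$.
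\end{abstract}

\section{Introduction}
A crowdsourced navigation platform knows a road only through the drivers who have used it. Each routing decision therefore affects later drivers twice: it determines what the platform learns, and it adds traffic that takes time to clear. A platform that always recommends the currently cheapest path ignores both effects. In a one-shot game with affine costs and divisible traffic, such selfish routing loses at most a factor $4/3$ \cite{RT}. We ask how much it loses over time.

When road conditions are exogenous, the answer is known for two paths and one user per slot. Li, Courcoubetis and Duan \cite{LCD} show that the price of anarchy (PoA) is $1/(1-\rho)$ for discount factor $\rho$. For single users who also leave congestion behind, \cite{LD23} obtains $1/(1-\rho)$ as a lower bound, and \cite{LD25} extends this to random arrivals. Losses that grow without bound as $\rho\to1$ appear in repeated routing games \cite{LDrep}, and an unbounded utility ratio appears in queueing systems \cite{LDS}. Without learning or discounting, a sequence of $n$ affine routing games whose flows stay in the network has competitive ratio at most $4n/(n+2)$ \cite{HV}.

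The closest work is that of Li and Duan \cite{LD24,LDisit}, whose model we study. Many users arrive in each slot and choose among one safe path and $M$ stochastic paths. Theorem~1 of \cite{LD24} states that myopic routing has
\begin{align}
\PoA\ge\frac{2(1-\rho^\Psi)}{2-\rho-\rho^\Psi},\label{old}
\end{align}
where $\Psi$ measures how long a cleared path takes to become as slow as the safe one. The right side is below $2/(2-\rho)<2$. We know of no upper bound for this model, so even the order of its PoA was open.

Two issues stand in the way of an exact answer. The first is how to \emph{compare with an optimum that cannot be computed}, since the optimal policy solves a non-convex control problem over beliefs. We bound the myopic cost from above and the optimal cost from below by linear functionals of one concave function, which reduces the comparison to a one-parameter family. The second is how to \emph{find the worst instance}. In the instance behind (\ref{old}), myopic users stay on the safe path and pay a constant cost. It is much worse for them to keep loading a path that is cheap but deteriorating, while good paths stay unexplored.

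Our contributions are listed below. All assume linear latency dynamics and no traffic before slot $0$. We write $\alpha_H\ge1$ for the factor by which latency carries over in the high-hazard state.
\begin{itemize}
\item \emph{Exact PoA on parallel networks:} Theorem~\ref{t1} gives the worst-case ratio over all parallel networks, for every $\rho$, $\alpha_H$ and bounded arrival process. It is infinite if $\rho\alpha_H\ge1$. Otherwise, for constant arrivals and $\rho\ge\frac12$, it equals
\begin{align}
\Gamma_0:=\frac{1}{(1-\rho)(1-\rho\alpha_H)},\label{G0}
\end{align}
also for atomic users. This is at least the square of the bound in \cite{LD23}.
\item \emph{Tight order for a given network size:} For constant arrivals, Theorem~\ref{t2} finds the PoA up to absolute constants for each $M\ge2$ and each safe latency. If $\rho\alpha_H>1$, it grows exponentially in $\Psi$ as the safe latency increases, whereas (\ref{old}) stays below $2$.
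\item \emph{Limits of informational mechanisms:} For constant arrivals and users who know the slot index and the system parameters, Theorem~\ref{t3} shows that the value in Theorem~\ref{t1} is also the best PoA of any informational mechanism.
\item \emph{Extensions to general networks:} For constant demands, Theorem~\ref{t4} gives the exact PoA over all directed networks with any number of origin--destination pairs. It equals $\Gamma_0$ when $\rho\ge\frac23$ and $\rho\alpha_H<1$.
\end{itemize}

Section~\ref{s2} describes the model and Section~\ref{s3} the two policies. Section~\ref{s4} compares them on parallel networks. Sections~\ref{s5} and~\ref{s6} treat mechanisms and general networks. Section~\ref{s7} evaluates the bounds, and Section~\ref{s8} concludes. All proofs are in the appendices.

\section{System Model}\label{s2}
We recall the model of \cite{LD24} and fix our conventions. In slot $t\in\{0,1,\dots\}$, a number $N(t)\in[N_{min},N_{max}]$ of users travel from O to D, where $N_{min}>0$. The arrival process is exogenous and $N(0)=N$ is given. Arrivals are \emph{constant} if $N(t)=N$ for all $t$.

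The flow on path $i\in\{0,\dots,M\}$ is $n_i(t)\ge0$, with $\sum_in_i(t)=N(t)$. Flows are divisible, as in the equilibrium formula of \cite[Lemma~1]{LD24}, except in Corollary~\ref{c1}. Nobody travels before slot $0$, so $n_i(-1)=0$.

\subsection{Dynamic Congestion Model}
Path $0$ is safe and has latency $\ell_0\ge0$. Path $i\ge1$ is stochastic and has expected latency $L_i(t)\ge0$. A user pays
\begin{align}
c_0(t)&=\ell_0+n_0(t),\notag\\
c_i(t)&=L_i(t)+n_i(t)+V(n_i(t-1)),\quad i\ge1.\label{cost}
\end{align}
The variance cost $V$ is any finite, nonnegative, nonincreasing function.

A stochastic path has a correlation coefficient equal to $\alpha_H\ge1$ or $\alpha_L\in[0,1)$. The model of \cite{LD24} allows a general correlation function, while its proof of (\ref{old}) uses a linear one. We work with the linear dynamics
\begin{align}
L_i(t+1)=a_i(t)\big(L_i(t)+n_i(t)\big),\label{dyn}
\end{align}
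where $a_i(t)$ is the expected coefficient defined next.

\subsection{Human-in-the-loop Learning Model}
The platform assigns probability $x_i(t)$ to the high-hazard state of path $i$. If $n_i(t)>0$, it receives a binary report, which signals a hazard with probability $q_H(n_i(t))$ in the high state and $q_L(n_i(t))$ in the low state. Here $q_H$ is nondecreasing and $q_L$ is nonincreasing. Bayes' rule then gives $x_i(t+1)$. If $n_i(t)=0$, the belief is unchanged. In both cases
\begin{align*}
a_i(t)=x_i(t+1)\alpha_H+(1-x_i(t+1))\alpha_L .
\end{align*}

From now on we write $\alpha=\alpha_H$ and
\begin{align*}
G_t=\sum_{s=0}^t\alpha^s,\quad G_{-1}=0,\quad D_t=\sum_{s=0}^t\alpha^{-s}N(s).
\end{align*}
For $\rho\alpha<1$ we have $\sum_t\rho^tG_t=\Gamma_0$. For $\rho\alpha\ge1$ this sum diverges.

\section{Problem Formulations for the Two Policies}\label{s3}
A policy chooses the flow $\mathbf n(t)$ from the history and $N(t)$. For $\rho\in(0,1)$, its social cost is
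\begin{align}
\E\sum_{t\ge0}\rho^t\sum_{i=0}^Mn_i(t)c_i(t).\label{sc}
\end{align}

\subsection{Myopic Policy}
\begin{definition}[Myopic policy]
In every slot, the myopic policy uses only paths whose cost equals $\lambda(t):=\min_ic_i(t)$.
\end{definition}

This flow is unique, because each cost is strictly increasing in the current flow on its path. Its social cost is
\begin{align*}
C^{(m)}=\E\sum_{t\ge0}\rho^tN(t)\lambda(t).
\end{align*}

\subsection{Socially Optimal Policy}
Let $C^*$ be the infimum of (\ref{sc}) over all policies. The planner has the same initial information as the myopic platform and also learns only through its users.

For given $\rho$, $\alpha$ and arrival process, define
\begin{align}
\PoA^{(m)}=\sup\frac{C^{(m)}}{C^*},\label{poa}
\end{align}
where the supremum is over $M$, $\ell_0$, $\alpha_L$, $\mathbf L(0)$, $\mathbf x(0)$, $q_H$, $q_L$ and $V$. We write $\PoA^{(m)}_{M,\ell_0}$ when $M$ and $\ell_0$ are also fixed. Rescaling flows and costs together preserves the ratio, so proofs may assume $N=1$.

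\section{Policies Comparison via Exact PoA Analysis}\label{s4}
We first bound the costs of the two policies. We then derive the exact PoA and study its dependence on $M$ and $\ell_0$.

\subsection{Cost Comparison}
Let $b_0=\ell_0$ and $b_i=L_i(0)+V(0)$ be the initial costs of the empty paths. For $u>0$ define the level $h(u)$ by
\begin{align*}
\sum_{i=0}^M\big(h(u)-b_i\big)^+=u,
\end{align*}
and put $h(0)=\min_ib_i$. Let $C_0$ be the minimum social cost of slot $0$ alone. Clearly $C^*\ge C_0$.

\begin{lemma}\label{l1}
The function $h$ is nonnegative, concave and piecewise linear, with slopes in $(0,1]$. Moreover,
\begin{align*}
C_0=\frac12\int_0^{2N}h(u)\,du\ \ge\ \frac34Nh(N).
\end{align*}
\end{lemma}

This lemma rests on the classical relation between optima and equilibria for affine costs \cite{RT}. Appendix~\ref{aA} proves it together with the next lemma, which shows that the same function controls every later slot.

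\begin{lemma}\label{l2}
Under any policy and on every sample path, $\min_ic_i(t)\le\alpha^th(D_t)$ for all $t$.
\end{lemma}

The proof uses the dynamics only through $L_i(t+1)\le\alpha(L_i(t)+n_i(t))$. Hence the upper bounds of this section hold for any correlation function and hazard process that satisfy this inequality.

For the lower bounds, call a stochastic path a \emph{trap} if $x_i(0)=1$. A \emph{core} is an instance with $V\equiv0$ whose stochastic paths are all traps. In a core, each trap satisfies
\begin{align}
c_i(t+1)=\alpha c_i(t)+n_i(t+1).\label{trap}
\end{align}

\begin{lemma}\label{l3}
Take a core with minimum slot-$0$ cost $C_0$, integers $H\ge1$ and $T\ge0$, and $\eta>0$. One can add $H$ stochastic paths and choose $\alpha_L,q_H,q_L$ so that the myopic flows in slots $0,\dots,T$ are those of the core, while
\begin{align*}
C^*\le C_0+\frac{\rho N_{max}^2}{(1-\rho)H}+\eta .
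\end{align*}
\end{lemma}

The proof is in Appendix~\ref{aB}. The added \emph{hidden} paths have a very large initial latency but are very likely to clear at once. Myopic users avoid them, while the planner tests them with a small share of the traffic. This adapts the zero-exploration instances of \cite{LCD,LD23,LD24}. The difference is that myopic users now stay on the traps, where their cost keeps rising.

\subsection{PoA Analysis}
Let $\varphi(\theta)=N\theta-\theta^2/4$ for $\theta\le2N$, and $\varphi(\theta)=N^2$ for $\theta>2N$.

\begin{theorem}\label{t1}
In the model of Section~\ref{s2}, for every $\rho\in(0,1)$, $\alpha\ge1$ and arrival process, $\PoA^{(m)}$ equals
\begin{align}
\Gamma:=\sup_{\theta>0}\frac{\sum_{t\ge0}(\rho\alpha)^t\,\E\big[N(t)\min\{D_t,\theta\}\big]}{\varphi(\theta)}.\label{Gam}
\end{align}
This value is finite if and only if $\rho\alpha<1$. Suppose that $\rho\alpha<1$ and that $N(1),N(2),\dots$ are i.i.d.\ with mean $N$ and variance $\sigma^2\ge0$. Put
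\begin{align*}
\Gamma_\sigma=\frac{1}{(1-\rho)(1-\rho\alpha)}+\frac{\rho\sigma^2}{(1-\rho)N^2}.
\end{align*}
Then $\Gamma_\sigma\le\Gamma\le\frac43\Gamma_\sigma$, and $\Gamma=\Gamma_\sigma$ whenever $\rho\ge\frac12$.
\end{theorem}

The proof is in Appendix~\ref{aC}. For constant arrivals and $\rho\ge\frac12$, the worst core is a single empty trap. Myopic users pay $NG_t$ on it in slot $t$. Under the planner, users pay about $N$ on average in slot $0$ and almost nothing afterwards. For small $\rho$ the first slot dominates, and (\ref{Gam}) tends to the static value $4/3$ as $\rho\to0$.

The closed form does not depend on divisibility.

\begin{corollary}\label{c1}
Let $N$ atomic users arrive in each slot. Restrict both policies to integer flows, let myopic users play any pure Nash equilibrium of each slot, and include $N$ in the supremum (\ref{poa}). The PoA is infinite if $\rho\alpha\ge1$. It equals $\Gamma_0$ if $\rho\alpha<1$ and $\rho\ge\frac12$.
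\end{corollary}

The proof is in Appendix~\ref{aD}.

\subsection{PoA for a Given Path Number and Safe Latency}
The bound (\ref{old}) depends on $M$ and $\ell_0$ through $\Psi$. The next theorem gives the true dependence on these parameters.

\begin{theorem}\label{t2}
Let arrivals be constant, $M\ge2$ and $\ell_0\ge0$. Put $\mu=(1-\rho)M$ and
\begin{align*}
\Phi=\sum_{t\ge0}\rho^t\min\Big\{\mu\Big(1+\frac{\ell_0}{N}\Big),\ \alpha^t+\min\{1,\mu\}G_{t-1}\Big\}.
\end{align*}
For all $\rho\in(0,1)$ and $\alpha\ge1$,
\begin{align}
\tfrac16\Phi\le\PoA^{(m)}_{M,\ell_0}\le\tfrac32\Phi.\label{fix}
\end{align}
If $\rho\alpha<1$, then also
\begin{align}
\sup_{\ell_0}\PoA^{(m)}_{M,\ell_0}\ge\frac{1}{(1-\rho\alpha)\big(1-\rho+\frac{\rho}{M-1}\big)}.\label{fixM}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{aE}. To compare with (\ref{old}), take $\alpha>1$ and $\ell_0\ge N$. For constant arrivals and $V\equiv0$, the quantity $\Psi$ of \cite{LD24} satisfies
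\begin{align*}
\frac{\alpha^\Psi-1}{\alpha-1}=\frac{M\ell_0}{N}.
\end{align*}
The $t$-th minimum in $\Phi$ lies between $1-\rho$ and $2$ times $\min\{M\ell_0/N,G_t\}$. Summing over $t$ shows that $\PoA^{(m)}_{M,\ell_0}$ is $\Theta((\rho\alpha)^\Psi)$ if $\rho\alpha>1$ and $\Theta(\Psi)$ if $\rho\alpha=1$. The constants depend only on $\rho$ and $\alpha$.

Lemma~\ref{l3} uses exact reports and $\alpha_L=0$. The divergence at $\rho\alpha\ge1$ needs neither.

\begin{proposition}\label{p1}
Let arrivals be constant, $M\ge2$ and $\rho\alpha\ge1$. Fix any $\alpha_L,q_H,q_L$ and $V$. If all stochastic paths are traps with zero initial latency, then $\sup_{\ell_0}C^{(m)}/C^*=\infty$.
\end{proposition}

The proof is in Appendix~\ref{aF}. Myopic users load all traps at once, while the planner keeps one in reserve. The PoA of \cite{LD24} also maximizes over $\alpha_H$. Under that definition it is therefore infinite for every $\rho\in(0,1)$ and $M\ge2$.

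\section{Limits of Informational Mechanisms}\label{s5}
We now ask whether a platform can lower the PoA by withholding information. We use the usual notion of Bayesian incentive compatibility \cite{KMP,MSSW}. Users know the instance, the mechanism and the slot index, but need not see past flows or reports. By the revelation principle, it suffices to consider private path recommendations.

\begin{definition}[Obedient mechanism]\label{ob}
In each slot, a mechanism draws a flow $\mathbf n(t)$ from a distribution that may depend on the instance and the history. It recommends path $i$ to a uniformly chosen share $n_i(t)/N$ of the users. It is obedient if
\begin{align}
\E\big[n_i(t)\big(c_i(t)-c_j(t)\big)\big]\le0\quad\text{for all }t,i,j.\label{obe}
\end{align}
Its PoA is (\ref{poa}) with its own cost in place of $C^{(m)}$.
\end{definition}

\begin{theorem}\label{t3}
For constant arrivals, the minimum PoA of an obedient mechanism is $\Gamma$, and full disclosure attains it. The lower bounds of Theorem~\ref{t2} and Proposition~\ref{p1} hold for every obedient mechanism.
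\end{theorem}

The proof is in Appendix~\ref{aG}. In our instances the platform has no private information until someone explores, and nobody is willing to go first. The one-slot step is the known fact that correlation does not help in convex potential games with complete information \cite{Ney,KST}.

Theorem~2 of \cite{LD24} states a PoA below $5/4$ for the CHAR mechanism. There, users judge paths by a steady-state prior, regardless of the slot and the initial state. Theorem~\ref{t3} does not address that behavioral assumption. It shows that no such guarantee holds for the users of Definition~\ref{ob}.

\section{Extensions of Parallel Networks to General Networks}\label{s6}
The bound (\ref{old}) is extended in \cite{LD24} to linear path graphs. We consider any finite directed network, with parallel edges allowed and finitely many origin--destination pairs of constant demand.

Each edge $e$ is safe or stochastic and has a slope $\kappa_e\ge0$. The current flow enters (\ref{cost}) and (\ref{dyn}) as $\kappa_en_e(t)$. Each stochastic edge may have its own $\alpha_L,q_H,q_L$ and $V$, while $\alpha$ is common. A trip takes one slot and costs the sum of its edge costs. The myopic policy plays any Wardrop equilibrium in each slot. Let $\PoA^{(m)}_{net}$ be the supremum of $C^{(m)}/C^*$ over such instances with $0<C^*<\infty$.

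For $\beta\ge0$, put $W_{-1}=0$ and let $W_t=W_t(\beta)$ be the positive solution of
\begin{align}
W_t=\alpha W_{t-1}+1+\frac{\alpha^t\beta}{W_t}.\label{W}
\end{align}

\begin{theorem}\label{t4}
For constant demands and all $\rho\in(0,1)$ and $\alpha\ge1$,
\begin{align*}
\PoA^{(m)}_{net}=\widehat\Gamma:=\sup_{\beta\ge0}\frac{\sum_{t\ge0}\rho^t\big(W_t(\beta)+\alpha^t\beta\big)}{1+\beta}.
\end{align*}
This value is infinite if $\rho\alpha\ge1$. If $\rho\alpha<1$, then $\Gamma_0\le\widehat\Gamma\le\frac43\Gamma_0$, and $\widehat\Gamma=\Gamma_0$ whenever $\rho\ge\frac23$.
\end{theorem}

The proof is in Appendix~\ref{aH}. A general network has no single cost level, so we track the Euclidean norm of the accumulated load instead. This combines the variational inequality method \cite{CSS} with a norm argument in the style of online load balancing \cite{AAG}. The matching instance uses cyclically shifted routes, a standard device in PoA lower bounds \cite{CK}, together with exits that open over time. For $\rho\ge\frac23$, the theorem says that parallel networks are already the worst case.

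\section{Numerical Comparison}\label{s7}
Table~\ref{tab} evaluates the bounds for constant arrivals. The column $1/(1-\rho)$ comes from the single-user model of \cite{LD23}. The last row uses the values of $\rho$ and $\alpha_H$ from the Beijing experiment of \cite{LD24}. All entries are worst-case quantities and do not predict the loss on a particular road network.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.25}
\caption{Earlier lower bounds and the exact PoA}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$&$\alpha_H$&(\ref{old}) as $\Psi\to\infty$&$1/(1-\rho)$&Theorem~\ref{t1}\\
\hline\hline
0.5&1&1.33&2&4\\
0.75&1.3&1.60&4&160\\
0.9&1&1.82&10&100\\
0.9&1.1&1.82&10&1000\\
0.98&1.3&1.96&50&$\infty$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s8}
We determined the PoA of myopic routing with human-in-the-loop learning under linear latency dynamics, starting with no earlier traffic. It is finite exactly when $\rho\alpha_H<1$. In that case, for constant arrivals and $\rho\ge\frac23$, it equals $1/((1-\rho)(1-\rho\alpha_H))$ over both parallel and general networks.

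Two questions remain. For fixed $M\ge2$, our bounds differ by a constant factor. For $M=1$, the upper bound of Theorem~\ref{t1} applies, but our lower bounds need at least two stochastic paths.

\appendices

\section{Proofs of Lemmas \ref{l1} and \ref{l2}}\label{aA}
\subsubsection{Lemma \ref{l1}}
On $[\min_ib_i,\infty)$, the function $v\mapsto\sum_i(v-b_i)^+$ is convex and piecewise linear, with slopes in $\{1,\dots,M+1\}$. Its inverse $h$ therefore has the stated properties.

For demand $u$, the flow minimizing $\sum_in_i(b_i+n_i)$ has a common marginal cost $b_i+2n_i=\nu$ on its used paths. Thus $n_i=(\nu-b_i)^+/2$ and $\nu=h(2u)$. The minimum cost has derivative $\nu$ in $u$, so $C_0=\int_0^Nh(2u)\,du$.

Since $h$ is concave, increasing and nonnegative, $h(u)\ge h(N)\min\{u/N,1\}$. Integrating over $[0,2N]$ gives $C_0\ge\frac34Nh(N)$.

\subsubsection{Lemma \ref{l2}}
Fix $t$ and put $u_i=\sum_{s\le t}\alpha^{-s}n_i(s)$, so that $\sum_iu_i=D_t$. Since $a_i(s)\le\alpha$, iterating (\ref{dyn}) gives
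\begin{align*}
L_i(t)+n_i(t)\le\alpha^t\big(L_i(0)+u_i\big).
\end{align*}
Also $V(n_i(t-1))\le V(0)\le\alpha^tV(0)$. Hence $c_i(t)\le\alpha^t(b_i+u_i)$ for $i\ge1$. The same holds for $i=0$ because $\alpha\ge1$.

Let $v=\min_i(b_i+u_i)$. Then $\sum_i(v-b_i)^+\le\sum_iu_i=D_t$, so $v\le h(D_t)$. The lemma follows.

\section{Proof of Lemma \ref{l3}}\label{aB}
Set $\alpha_L=0$, $q_H\equiv1$ and $q_L\equiv0$. Let $R=\ell_0+N_{max}$ and $x\in(0,1/\alpha)$. Give each new path belief $x$ and initial latency $B=(R+1)(x\alpha)^{-T}$.

While such a path is unused, its latency in slot $t\le T$ is $(x\alpha)^tB>R$. The safe path never costs more than $R$. By induction, the myopic policy uses no new path up to slot $T$, and its flows are those of the core.

In slot $0$, let the planner route $1-\varepsilon$ times the optimal slot-$0$ flow of the core and send $\varepsilon N/H$ users to each new path. This costs at most $C_0+\varepsilon N(B+N)$.

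With probability at least $1-Hx$, none of the new paths reports a hazard. Their beliefs, coefficients and latencies are then zero from slot $1$ on. The planner splits all later traffic evenly among them and pays at most $N_{max}^2/H$ per slot. Otherwise it uses the safe path and pays at most $N_{max}R$ per slot. Therefore
\begin{align*}
C^*\le{}&C_0+\varepsilon N(B+N)\\
&+\frac{\rho}{1-\rho}\Big(\frac{N_{max}^2}{H}+HxN_{max}R\Big).
\end{align*}
Choose $x$ small, which fixes $B$, and then choose a small rational $\varepsilon>0$.

\section{Proof of Theorem \ref{t1}}\label{aC}
For a nonnegative function $g$, define
\begin{align*}
A(g)&=\sum_{t\ge0}(\rho\alpha)^t\E[N(t)g(D_t)],\\
I(g)&=\frac12\int_0^{2N}g(u)\,du.
\end{align*}
Let $g_\theta(u)=\min\{u,\theta\}$. Then $I(g_\theta)=\varphi(\theta)$, so $\Gamma=\sup_\theta A(g_\theta)/I(g_\theta)$.

\subsubsection{Upper Bound}
Assume $\Gamma<\infty$. The inequality $A(g)\le\Gamma I(g)$ holds for each $g_\theta$. For $u>0$, we have $g_\theta(u)\uparrow u$ as $\theta\uparrow\infty$ and $g_\theta(u)/\theta\uparrow1$ as $\theta\downarrow0$. By monotone convergence, the inequality also holds for $g(u)=u$ and $g\equiv1$.

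By Lemma~\ref{l1}, $h$ is a nonnegative combination of these functions. The coefficient of $1$ is $h(0)$, that of $u$ is the last slope, and that of $g_\theta$ is the drop in slope at the breakpoint $\theta$. Lemmas~\ref{l1} and~\ref{l2} now give
\begin{align}
C^{(m)}\le A(h)\le\Gamma I(h)=\Gamma C_0\le\Gamma C^*.\label{chain}
\end{align}

\subsubsection{Lower Bound}
Fix $\theta>0$ and integers $T$ and $K\ge1$. Take a core with one trap of initial latency $0$, with $K$ traps of initial latency $\theta$, and with $\ell_0>N_{max}G_T$. In slots $t\le T$ the first trap costs at most $N_{max}G_t<\ell_0$, so the myopic policy avoids the safe path.

We claim that $\lambda(t)\ge\alpha^t\min\{D_t,\theta\}$ for $t\le T$. By (\ref{trap}), each of the $K$ traps costs at least $\alpha^t\theta$. If the first trap has carried all traffic up to slot $t$, it costs $\alpha^tD_t$. Otherwise another trap was used in some slot $s\le t$. The first trap then cost at least $\alpha^s\theta$ in slot $s$, and so costs at least $\alpha^t\theta$ in slot $t$. This proves the claim.

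Sending $\min\{\theta/2,N\}$ users to the first trap and splitting the rest evenly among the other traps shows that $C_0\le\varphi(\theta)+N^2/K$. By Lemma~\ref{l3},
\begin{align*}
\PoA^{(m)}\ge\frac{\sum_{t\le T}(\rho\alpha)^t\E[N(t)g_\theta(D_t)]}{\varphi(\theta)+\frac{N^2}{K}+\frac{\rho N_{max}^2}{(1-\rho)H}+\eta}.
\end{align*}
Let $K,H,T\to\infty$ and $\eta\to0$, and take the supremum over $\theta$.

\subsubsection{Evaluation of $\Gamma$}
Put
\begin{align*}
Q=N^{-2}\sum_{t\ge0}(\rho\alpha)^t\E[N(t)D_t].
\end{align*}
Letting $\theta\to\infty$ gives $\Gamma\ge Q$. Since $D_t\ge N$, we have $g_\theta(D_t)\le(D_t/N)\min\{N,\theta\}$. Also $\varphi(\theta)\ge\frac34N\min\{N,\theta\}$. Hence $\Gamma\le\frac43Q$.

The quantity $Q$ lies between $(N_{min}/N)^2$ and $(N_{max}/N)^2$ times $\sum_t\rho^tG_t$. It is thus finite exactly when $\rho\alpha<1$.

In the i.i.d.\ case, $\alpha^t\E[N(t)D_t]=N^2G_t+\sigma^2$ for $t\ge1$, and it equals $N^2$ for $t=0$. So $Q=\Gamma_\sigma$. For $\theta\ge2N$, the ratio in (\ref{Gam}) is at most $Q$. For $\theta\le2N$, its numerator is at most $N\theta/(1-\rho\alpha)$ and $\varphi(\theta)\ge N\theta/2$. The ratio is then at most $2/(1-\rho\alpha)$, which is at most $\Gamma_\sigma$ if $\rho\ge\frac12$.

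\section{Proof of Corollary \ref{c1}}\label{aD}
Let $\rho\ge\frac12$ and $\rho\alpha<1$. A user who switches to path $j$ pays $c_j(t)+1$, so in equilibrium everyone pays at most $\min_jc_j(t)+1$. Lemma~\ref{l2} and the bound $A(h)\le\Gamma_0C_0$ from (\ref{chain}) give
\begin{align*}
C^{(m)}\le\Gamma_0C_0+\frac{N}{1-\rho},
\end{align*}
where $C_0$ is still the divisible optimum of slot $0$. Every atomic user pays at least $1$, so $C^*\ge C_0+\rho N/(1-\rho)$. Since $\rho\Gamma_0\ge1$, we get $C^{(m)}\le\Gamma_0C^*$.

For the lower bounds, take $N=1$ and a core with one empty trap and $\ell_0=G_T+1$. Apply Lemma~\ref{l3}. The planner's flows in its proof take finitely many rational values. Multiply $N$, $\ell_0$ and $B$ by an integer that makes these flows integral.

In slots $t\le T$, the trap is strictly cheapest for every user, whatever the others do. All users therefore take it, and
\begin{align}
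\frac{C^{(m)}}{C^*}\ge\frac{\sum_{t\le T}\rho^tG_t}{1+\frac{\rho}{(1-\rho)H}+\eta}.\label{one}
\end{align}
Let $H,T\to\infty$ and $\eta\to0$.

\section{Proof of Theorem \ref{t2}}\label{aE}
Let $N=1$. For $s>0$ define
\begin{align*}
P(s)=\sum_{t\ge0}\rho^t\min\big\{\ell_0+1,\ \alpha^ts+\min\{s,1\}G_{t-1}\big\}.
\end{align*}
Then $P(s)$ is nondecreasing, $P(s)/s$ is nonincreasing, and $\Phi=\mu P(1/\mu)$.

\subsubsection{Upper Bound}
Let $s=h(1)$. By Lemma~\ref{l1}, the slope of $h$ on $[1,\infty)$ is at most $\min\{s,1\}$. Since $\alpha^t(D_t-1)=G_{t-1}$, Lemma~\ref{l2} gives
\begin{align*}
\lambda(t)\le\alpha^ts+\min\{s,1\}G_{t-1}.
\end{align*}
The safe path gives $\lambda(t)\le\ell_0+1$. Thus
\begin{align*}
C^{(m)}\le P(s)\le\Phi\max\{s,1/\mu\}.
\end{align*}
Under any policy, each slot costs at least $\sum_in_i(t)^2\ge1/(M+1)$. With Lemma~\ref{l1} and $M\ge2$, this yields
\begin{align*}
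C^*\ge\max\Big\{\frac{3s}{4},\frac{1}{(1-\rho)(M+1)}\Big\}\ge\frac23\max\Big\{s,\frac1\mu\Big\}.
\end{align*}

\subsubsection{Lower Bound}
Take a core with $k$ traps of initial latency $b$, where
\begin{align*}
(k,b)=\begin{cases}(1,\,1/\mu-1),&\mu\le1,\\(\lfloor\mu\rfloor,\,0),&\mu>1.\end{cases}
\end{align*}
Apply Lemma~\ref{l3} with $H=M-k\ge1$. If $\mu\le1$, then $C_0\le1/\mu$ and $H\ge M/2$. If $\mu>1$, then $C_0\le1/k\le2/\mu$ and $H\ge\rho M$. In both cases $C^*\le3/\mu+\eta$.

In the core, the myopic policy loads the traps equally, by uniqueness. Let $\tau\le\infty$ be the first slot in which the safe path carries more than $\frac12$. For $t<\tau$ the traps are used, and (\ref{trap}) gives $\lambda(t)\ge\alpha^tb+G_t/(2k)$.

In slot $\tau$ every trap costs at least $\ell_0+\frac12$, and by (\ref{trap}) this remains true later. For $t\ge\tau$, either a trap is used or all users take the safe path, so $\lambda(t)\ge\ell_0+\frac12$. Hence for all $t$,
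\begin{align*}
\lambda(t)\ge\tfrac12\min\{\ell_0+1,\ \alpha^tb+G_t/k\}.
\end{align*}
Both choices of $(k,b)$ satisfy
\begin{align*}
\alpha^tb+G_t/k\ge\alpha^t/\mu+\min\{1/\mu,1\}G_{t-1}.
\end{align*}
As $T\to\infty$, the myopic cost of slots $0,\dots,T$ therefore tends to at least $P(1/\mu)/2=\Phi/(2\mu)$. Letting $\eta\to0$ proves (\ref{fix}).

Finally, (\ref{one}) also holds for divisible flows. Taking $H=M-1$, $T\to\infty$ and $\eta\to0$ there proves (\ref{fixM}).

\section{Proof of Proposition \ref{p1}}\label{aF}
Let $N=1$, $v=V(0)$ and $S_T=\sum_{t\le T}\rho^tG_t$. Since $\rho\alpha\ge1$, we have $S_T\to\infty$. Set $\ell_0=G_T+v$.

The myopic policy loads the traps equally. In slots $t\le T$ each costs at most $G_t/M+v<\ell_0$, so the safe path is unused and $\lambda(t)\ge G_t/M$. These slots cost at least $S_T/M$ in total.

Fix $\tau\ge1$. Let the planner use only path $1$ for $\tau$ slots, only path $2$ for the next $T+1$ slots, and the safe path afterwards. Path $2$ keeps latency zero until it is used. Since $\rho^TG_T\le S_T$,
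\begin{align*}
C^*&\le S_{\tau-1}+\rho^\tau S_T+\frac{\rho^{\tau+T+1}G_T}{1-\rho}+\frac{v+1}{1-\rho}\\
&\le S_{\tau-1}+\frac{\rho^\tau S_T+v+1}{1-\rho}.
\end{align*}
Thus $\liminf_{T\to\infty}C^{(m)}/C^*\ge(1-\rho)/(M\rho^\tau)$. This holds for every $\tau$, which proves the claim.

\section{Proof of Theorem \ref{t3}}\label{aG}
Full disclosure induces the myopic flow, which satisfies (\ref{obe}). Its PoA is $\Gamma$ by Theorem~\ref{t1}.

Now take any lower-bound instance used for Theorem~\ref{t1}, Theorem~\ref{t2} or Proposition~\ref{p1}, with constant arrivals and divisible flows. Up to slot $T$, its myopic flows are deterministic and use only traps and the safe path. We show by induction that every obedient mechanism produces these flows almost surely.

Suppose this holds before slot $t\le T$. No belief has changed, so the cost vector in slot $t$ is $\mathbf c(\mathbf n)=\mathbf c(\mathbf 0)+\mathbf n$ with $\mathbf c(\mathbf 0)$ deterministic. Let $\mathbf m$ be the myopic flow and $\mathbf n$ the mechanism's flow. Multiplying (\ref{obe}) by $m_j/N$ and summing over $i$ and $j$ gives
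\begin{align*}
\E\langle\mathbf n-\mathbf m,\mathbf c(\mathbf n)\rangle\le0.
\end{align*}
Since $\mathbf m$ uses only cheapest paths, $\langle\mathbf n-\mathbf m,\mathbf c(\mathbf m)\rangle\ge0$. Subtracting gives $\E\|\mathbf n-\mathbf m\|^2\le0$, which completes the induction.

All our lower bounds on $C^{(m)}$ count only slots $0,\dots,T$. They therefore apply to the mechanism.

\section{Proof of Theorem \ref{t4}}\label{aH}
\subsubsection{Upper Bound}
Let $\|\mathbf u\|^2=\sum_e\kappa_eu_e^2$, and let $b_e$ be the cost of the empty edge $e$ in slot $0$. Put $z_e(0)=n_e(0)$ and
\begin{align*}
z_e(t)=a_e(t-1)z_e(t-1)+n_e(t),
\end{align*}
where $a_e\equiv0$ on safe edges. Iterating (\ref{dyn}) gives
\begin{align}
\kappa_ez_e(t)\le c_e(t)\le\kappa_ez_e(t)+\alpha^tb_e.\label{sand}
\end{align}
Let $\mathbf o$ minimize the cost of slot $0$, so $C^*\ge C_0=\|\mathbf o\|^2+\sum_eo_eb_e$. Let $Y_t$ be the myopic social cost of slot $t$. Demands are constant, so $\mathbf o$ is feasible in every slot. The Wardrop condition, (\ref{sand}) and the Cauchy--Schwarz inequality give
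\begin{align*}
Y_t\le\sum_eo_ec_e(t)\le\|\mathbf o\|\,\|\mathbf z(t)\|+\alpha^t\sum_eo_eb_e.
\end{align*}
With $\mathbf z(-1)=\mathbf 0$, we have $n_e(t)\ge z_e(t)-\alpha z_e(t-1)$. Hence also
\begin{align*}
Y_t&\ge\sum_e\kappa_en_e(t)z_e(t)\\
&\ge\|\mathbf z(t)\|\big(\|\mathbf z(t)\|-\alpha\|\mathbf z(t-1)\|\big).
\end{align*}

If $\|\mathbf o\|=0$, then $Y_t\le\alpha^tC_0\le W_t(0)C_0$ and we are done. Otherwise put $w_t=\|\mathbf z(t)\|/\|\mathbf o\|$ and $\beta=\sum_eo_eb_e/\|\mathbf o\|^2$. The two bounds become
\begin{align*}
w_t(w_t-\alpha w_{t-1})\le Y_t/\|\mathbf o\|^2\le w_t+\alpha^t\beta.
\end{align*}
If $w_{t-1}\le W_{t-1}$, then $w_t(w_t-\alpha W_{t-1}-1)\le\alpha^t\beta$, so $w_t\le W_t$ by (\ref{W}). By induction, $Y_t\le\|\mathbf o\|^2(W_t+\alpha^t\beta)$ on every sample path. Since $C_0=\|\mathbf o\|^2(1+\beta)$, we obtain $C^{(m)}\le\widehat\Gamma C^*$.

\subsubsection{Lower Bound}
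We have $W_t(0)=G_t$, so Theorem~\ref{t1} covers $\beta=0$. Fix $\beta'>\beta>0$ and $T$. For $\gamma>0$ and $0\le t\le T$, put
\begin{align*}
m_t=\Big\lceil\frac{\alpha^t\beta}{\gamma W_t}\Big\rceil,\quad p_t=1+\gamma m_t,\quad\omega_t=\alpha\omega_{t-1}+p_t,
\end{align*}
with $\omega_{-1}=0$. As $\gamma\to0$, we have $\gamma m_t\to\alpha^t\beta/W_t$. By (\ref{W}), $\omega_t\to W_t$ and $p_t\omega_t\to W_t+\alpha^t\beta$. Also $\alpha^t/W_t$ is strictly decreasing in $t$. So for small $\gamma$,
\begin{align}
m_0>\dots>m_T\ge1,\qquad\gamma m_t\omega_t<\alpha^t\beta'.\label{gate}
\end{align}

Take $J>m_0$, $\delta\in(0,1)$ and $V\equiv0$. Build the following network, with indices modulo $J$.
\begin{itemize}
\item Nodes $v_0,\dots,v_{J-1}$ form a directed ring of traps with slope $1/J$ and initial latency $0$. All other edges have slope $0$.
\item For each $j$ there is a \emph{short} pair $(v_j,v_{j+1})$ with demand $1$ and a \emph{long} pair $(v_j,v_j')$ with demand $\gamma$. The node $v_j'$ has no outgoing edge.
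\item A direct trap from $v_j$ to $v_j'$ has initial latency $\beta'/(\gamma J)$.
\item For $0\le s\le T$, \emph{exit $s$} leads from $v_{j+m_s}$ to $v_j'$. It has belief $0$, low coefficient $\delta$ and initial latency $\delta^{1/2-s}$. Its cost in slot $t$ is $\delta^{t-s+1/2}$.
\item Each pair has a direct safe edge of large latency $R$. It also has a direct hidden edge as in Appendix~\ref{aB}, whose latency exceeds $R$ up to slot $T$ while it is unused.
\end{itemize}

In slot $t\le T$, route each short pair on its ring edge and each long pair along $m_t$ ring edges and exit $t$. Each ring edge then carries $p_t$ and costs $\omega_t/J$. A long user pays $m_t\omega_t/J+\delta^{1/2}$.

By (\ref{gate}), a route through an exit $s<t$ costs at least $(m_t+1)\omega_t/J$, and the direct trap costs $\alpha^t\beta'/(\gamma J)>m_t\omega_t/J$. A route through an exit $s>t$ costs at least $\delta^{-1/2}$. A route containing a safe or hidden edge costs at least $R$. For small $\delta$ and large $R$, these flows are therefore Wardrop equilibria. Hence
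\begin{align*}
C^{(m)}\ge\sum_{t\le T}\rho^tp_t\omega_t.
\end{align*}

In slot $0$, the planner can put the short pairs on the ring and the long pairs on their direct traps, at cost $1+\beta'$. Let it divert a share $\varepsilon$ of each pair to that pair's hidden edge. With probability at least $1-2Jx$, where $x$ is their initial belief, all hidden edges are free from slot $1$ on. Otherwise the planner uses the safe edges.

Choosing first $x$ and then $\varepsilon$ small gives $C^*\le1+\beta'+\eta$ for any $\eta>0$. Now let $\eta\to0$, $\gamma\to0$, $\beta'\downarrow\beta$ and $T\to\infty$, in this order. Taking the supremum over $\beta$ gives $\PoA^{(m)}_{net}\ge\widehat\Gamma$.

\subsubsection{Evaluation of $\widehat\Gamma$}
Taking $\beta=0$ gives $\widehat\Gamma\ge\sum_t\rho^tG_t$. This is infinite if $\rho\alpha\ge1$ and equals $\Gamma_0$ otherwise. Assume $\rho\alpha<1$.

Since $W_t\ge\alpha^tW_0$, we have $1+\alpha^t\beta/W_t\le1+\beta/W_0=W_0$. Thus $W_t\le W_0G_t$ by (\ref{W}), and
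\begin{align*}
W_t+\alpha^t\beta\le(W_0+\beta)G_t=W_0^2G_t.
\end{align*}
As $1+\beta=W_0^2-W_0+1\ge\frac34W_0^2$, it follows that $\widehat\Gamma\le\frac43\Gamma_0$.

Finally, let $\rho\ge\frac23$. Using $W_t\ge G_t$ in the last term of (\ref{W}) gives $W_t\le G_t+\beta\alpha^t\sum_{s\le t}1/G_s$. Put $d_s=G_s/\alpha^s=\sum_{j\le s}\alpha^{-j}$. Exchanging the order of summation,
\begin{align*}
\sum_{t\ge0}\rho^t(W_t+\alpha^t\beta)\le\Gamma_0+\frac{\beta}{1-\rho\alpha}\Big(1+\sum_{s\ge0}\frac{\rho^s}{d_s}\Big).
\end{align*}
The right side is at most $(1+\beta)\Gamma_0$ provided that $\sum_{s\ge1}\rho^s(1-1/d_s)\ge1$. Since $1/\alpha>\rho\ge\frac23$, we have $d_1\ge\frac53$, $d_2\ge\frac{19}{9}$, and $d_s\ge\frac{65}{27}$ for $s\ge3$. The sum is therefore at least
\begin{align*}
\frac23\cdot\frac25+\frac49\cdot\frac{10}{19}+\frac89\cdot\frac{38}{65}>0.26+0.23+0.51=1.
\end{align*}
Hence $\widehat\Gamma=\Gamma_0$.

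\end{document}
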